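\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pl}{\mathrm{pl}}
\newcommand{\bg}{\mathrm{bg}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}\ }

\title{Exact clustering of hypergraphs\\ with noisy categorical edge labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Categorical edge clustering colors the nodes of an edge-colored hypergraph so that as many edges as possible see only their own color. The problem is NP-hard, yet its linear programming relaxation is integral or nearly integral on the standard benchmarks, even those where most edges cannot be satisfied. We prove that this behavior is typical in a broad semi-random model. An adversary chooses any hypergraph that can be clustered without mistakes. Some of its edges are then recolored at random, and random edges with prescribed expected degrees are added. For all but an arbitrarily small fraction of the color frequencies of the added edges, the integrality gap is exponentially small in these degrees, and the relaxation is exactly integral with high probability once they are logarithmic. The added noise can be arbitrarily strong, and the planted clusters need not be connected, stable, or recoverable. Under mild additional assumptions, a majority vote and one minimum cut per color find an exact optimum in almost-linear time.

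We also disprove the conjecture of Amburg, Veldt, and Benson that the sudden loss of accuracy in their synthetic model reflects a detectability threshold. We locate the transition exactly and show that it is a collapse of the optimum to a single color. The clusters are easy to recover on both sides of it.
\end{abstract}

\section{Introduction}

Many datasets record interactions among groups of objects together with a type for each interaction. A paper has authors and a venue, and a recipe has ingredients and a cuisine. Amburg, Veldt, and Benson~\cite{AVB} proposed to cluster such data by treating the $k$ types as colors and giving each node one color. The goal is to minimize the number of hyperedges that contain a node of the wrong color. For two colors this is a minimum cut problem, and for three or more it is NP-hard. The worst case of their linear programming (LP) relaxation is now understood: for hyperedges of size at most $r$, its integrality gap is $\min\{2-\frac2k,\,2-\frac2{r+1}\}$~\cite{Veldt}.

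Two observations in~\cite{AVB} lie outside this theory. The first is that rounding is hardly ever needed. The LP solution was integral or nearly so on all of their datasets, including one where the best coloring satisfies only a fifth of the edges. A recent study reports an approximation ratio of $1$ on five benchmarks and $1.001$ on a sixth~\cite{HanVeldt}. The second observation comes from synthetic hypergraphs. As the noise grows, the accuracy of the output drops abruptly, although the LP stays integral. The authors conjectured that an information-theoretic detectability threshold causes the drop.

The usual way to prove that a relaxation is exact is to show that it returns a planted solution, or a solution that is stable under perturbation. Neither approach fits these observations, since the LP remains exact after the noise has overwhelmed the planted solution. We need a reason for integrality that does not require knowing the optimum.

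We give such a reason in a semi-random model. The planted hypergraph is arbitrary, provided that some coloring $\sigma$ satisfies all of its edges. It is corrupted by random recoloring and by random background edges, of which about $d_v$ meet node $v$. Our main result (Theorem~\ref{thm:main}) states that for every planted hypergraph, and all but an arbitrarily small fraction of the color frequencies of the background,
\[
\Pr[\text{the LP is not integral}]\le C\sum_v e^{-d_v/C}
\quad\text{and}\quad
\Ex[\OPT-\LP]\le C\sum_v e^{-d_v/C}.
\]
The constant $C$ does not depend on the planted hypergraph or on the number of nodes. The dependence on the degrees is optimal up to $C$, and the exceptional frequencies cannot be dispensed with.

The explanation is that noise turns the instance into a two-color problem. A node that leaves its planted color does so to satisfy noise edges, and the color that offers the most of these is the same for all nodes. Each node therefore chooses between its planted color and one common color, and that choice is a minimum cut problem. We first make this precise for the expected objective, where a new rounding scheme loses nothing. We then show that the rounding has enough margin to survive sampling exactly. The same structure gives an exact almost-linear time algorithm that solves no LP (Theorem~\ref{thm:alg}).

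Finally, we analyze the synthetic model of~\cite{AVB}, which has edge probabilities $p$ inside clusters and $q$ between them, and recoloring probability $w$. At large degree, the optimum jumps from the planted coloring to a constant coloring at
\[
w^*=1-\frac qp\,\bigl(1+k+\dots+k^{r-2}\bigr).
\]
At logarithmic degree the LP is integral below, at, and above $w^*$, and majority vote recovers the clusters for every $w<1$ (Theorem~\ref{thm:block}). The drop is thus a property of the objective, and the conjecture is false.

\section{Preliminaries and related work}

An instance has a set $V$ of $n$ nodes, a multiset $E$ of nonempty edges, and a color $\ell(e)\in[k]$ for each edge, where $k\ge2$. A coloring $Y\colon V\to[k]$ \emph{satisfies} $e$ if it gives every node of $e$ the color $\ell(e)$. Let $\OPT$ be the minimum number of unsatisfied edges. We call $Y^{-1}(c)$ \emph{class $c$} of $Y$.

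\subsection{The objective and its LP relaxation}

Let $\cP$ be the set of vectors $y=(y_v^c)\ge0$ with $\sum_c y_v^c=1$ for every node $v$. Its integral points are the colorings. After complementing the variables, the relaxation of~\cite{AVB} reads
\[
\LP=|E|-\max_{y\in\cP}F(y),\qquad F(y)=\sum_{e\in E}\min_{v\in e}y_v^{\ell(e)}.
\]
We say that the LP is \emph{integral} if every maximizer of $F$ is an average of colorings that also maximize $F$. In that case every optimal vertex of the LP is a coloring.

A \emph{level} is a pair $\omega=(c,t)$ in $\Omega=[k]\times[0,1)$, and $c$ is its color. We give $\Omega$ Lebesgue measure, of total mass $k$, and ignore null sets. For $y\in\cP$ let $S_\omega=\{v: y_v^c>t\}$. Each node lies in $S_\omega$ for a set of levels of measure one. If $f_c(S)$ counts the edges of color $c$ inside $S$, then
\[
F(y)=\int_\Omega f_c(S_\omega)\,d\omega .
\]
In such integrals, $c$ always denotes the color of $\omega$.

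\subsection{A semi-random model}\label{sec:model}

Fix $k\ge2$, $r\ge2$, and $\Lambda\ge1$. The model has a hidden coloring $\sigma$ with classes $V_1,\dots,V_k$, and a weight $d_v>0$ for each node. Write $d(S)=\sum_{v\in S}d_v$ and $M=d(V)$, and call $\pi(S)=d(S)/M$ the \emph{mass} of $S$. An instance is generated in three steps.
\begin{enumerate}
\item \emph{Planted edges.} An adversary chooses any multiset of edges, of any sizes, each contained in one class $V_c$. These edges start with the color of their class.
\item \emph{Label noise.} Each planted edge $e$ independently receives a uniformly random color with probability $w_e$. The adversary chooses the $w_e$, subject to $\sum_{e\ni v}w_e\le\Lambda d_v$ for every $v$.
\item \emph{Background noise.} For each color $c$ we add a Poisson number of independent edges of that color, with mean $\rho_cM$, where $\rho\in[1,2]^k$. Each edge picks a number $j\in\{2,\dots,r\}$ from a distribution with generating function $G_c$, and consists of $j$ independent draws from $\pi$. Repeated nodes are merged.
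\end{enumerate}
The coloring $\sigma$, the weights $d_v$, and the size distributions $G_c$ are arbitrary. The background is a hypergraph version of the Chung--Lu model~\cite{ChungLu}, and node $v$ has expected background degree $\Theta(d_v)$.

We split $f_c=f_c^\pl+f_c^\bg$ into planted and background edges. A bar denotes the expectation of a function over the instance, and a tilde its fluctuation, as in $\tilde f_c=f_c-\bar f_c$. With $g_c=\rho_cG_c$ we have $\bar f_c^\bg(S)=Mg_c(\pi(S))$. On $[0,1]$ we have $0\le g_c''\le2r^2$, and
\begin{equation}\label{eq:convex}
g_c(x')\ge g_c(x)+g_c'(x)(x'-x)+|x'-x|^r,\qquad |G_c(x')-G_c(x)|\ge|x'-x|^r .
\end{equation}
It suffices to check~\eqref{eq:convex} for the monomials $x^j$ with $2\le j\le r$. Both bounds then follow from Taylor's formula with integral remainder, on replacing powers of $t$ by powers of $t-\min\{x,x'\}$.

Following~\cite{BVZ}, an \emph{$a$-expansion} of $\sigma$ is a coloring with $Y(v)\in\{\sigma(v),a\}$ for every $v$. An \emph{expansion} is an $a$-expansion of $\sigma$ for some color $a$.

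\xhdr{A concentration bound}
Call a family of random variables $(X_B)_{B\subseteq V}$ \emph{$L$-local} if each $X_B$ is a signed sum of independent centered Bernoulli or Poisson variables of total variance at most $L\,d(B)$. In particular, $X_\emptyset=0$. For a fixed \emph{reference set} $R$, the families
\begin{equation}\label{eq:families}
\tilde f_c^\pl(R\sd B)-\tilde f_c^\pl(R)\qquad\text{and}\qquad \tilde f_c^\bg(R\sd B)-\tilde f_c^\bg(R)
\end{equation}
are $(\Lambda+2r)$-local, since they involve only edges that meet $B$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\begin{equation}\label{eq:mgf}
\Ex e^{\theta X_B}\le e^{\theta^2Ld(B)}\qquad(|\theta|\le1).
\end{equation}

\begin{lemma}\label{lem:conc}
Let $(X_B)$ be $L$-local, with $L\ge1$, and let $0<\varepsilon\le1$. Put $Z=\max_B\bigl(|X_B|-\varepsilon d(B)\bigr)\ge0$ and $\Sigma=\sum_v e^{-\varepsilon^2d_v/(4L)}$. Then $\Pr[Z>0]\le4\Sigma$ and $\Ex Z\le4L\Sigma/\varepsilon$.
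\end{lemma}
\begin{proof}
Take $\theta=\varepsilon/(2L)$. By~\eqref{eq:mgf},
\[
\sum_{B\ne\emptyset}\Ex e^{\theta(|X_B|-\varepsilon d(B))}\le\sum_{B\neq\emptyset}2e^{-\varepsilon^2d(B)/(4L)}\le\prod_v\bigl(1+2e^{-\varepsilon^2d_v/(4L)}\bigr)-1\le e^{2\Sigma}-1 .
\]
Hence $\Pr[Z>0]\le\min\{1,e^{2\Sigma}-1\}\le4\Sigma$. Also $e^{\theta\Ex Z}\le\Ex e^{\theta Z}\le e^{2\Sigma}$.
\end{proof}

\subsection{Relation to perturbation stability}

The closest explanations of LP integrality concern multiway cut and Potts models. Their relaxations are exact on instances whose optimum is unchanged by multiplicative perturbations of the weights~\cite{MMV14,AMM,LSV18}. Lang, Reddy, Sontag, and Vijayaraghavan~\cite{LRSV} add random noise to a stable Potts instance and prove that the LP solution stays close to the original optimum. Our conclusion is exact integrality, and we make no stability assumption on the color of any node. The optimum may be far from $\sigma$, may depend on the noise, and need not be unique. Bandeira, Khoo, and Singer~\cite{BKS} raised the question of such exactness without recovery for semidefinite relaxations, and it has been proved for angular synchronization under an upper bound on the noise~\cite{BBS}.

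\subsection{Additional related work}

Angel et al.~\cite{Angel} introduced the graph case of the objective. Later work has concentrated on worst-case guarantees~\cite{Veldt,Crane,HanVeldt}, and we know of no average-case analysis of the LP. Models with adversarial edges inside clusters and random edges between them were used in~\cite{MMV12} to obtain constant-factor approximations for graph partitioning.

Several of our tools are standard. The integral over levels is the Lov\'asz extension~\cite{Lovasz}. Nested maximizers of supermodular functions go back to Topkis~\cite{Topkis}, and improving a solution by overwriting part of it is the basis of partial optimality methods~\cite{Kovtun}. Gupta, Sarawagi, and Diwan~\cite{GSD} optimize potentials that depend on class sizes by expanding one label at a time. For Potts potentials with general node preferences, they obtain a $\frac{13}{15}$-approximation. In our setting, one expansion turns out to match even the LP bound.

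\section{The case of averaged noise}\label{sec:mean}

We begin with the expected objective $\bar F$, for which we prove that there is no integrality gap at all. We first bound $\bar F$ by a simpler function, and then round that function without loss.

\subsection{An upper bound that is exact on expansions}

Let $u(S)=\sum_{e\subseteq S}w_e/k$, where $e$ ranges over planted edges. Define
\[
h_c(S)=\sum_{e\subseteq S\cap V_c}(1-w_e)+u(S\cap V_c)+u(V_c\setminus S),\qquad
\Psi(y)=\int_\Omega\bigl[h_c(S_\omega)+Mg_c(\pi(S_\omega))\bigr]d\omega .
\]
The value $h_c(S)$ depends only on $S\cap V_c$, and $h_c(S)\le h_c(V_c)$. A planted edge $e\subseteq V_b$ contributes
\[
(1-w_e)\min_{v\in e}y_v^b+\frac{w_e}k\sum_c\min_{v\in e}y_v^c
\]
to $\bar F(y)$. Its contribution to $\Psi(y)$ is obtained by applying
\begin{equation}\label{eq:merge}
\sum_{c\ne b}\min_{v\in e}y_v^c\le\min_{v\in e}(1-y_v^b).
\end{equation}
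An expansion uses at most one color other than $b$ on $V_b$, so it makes~\eqref{eq:merge} an equality. Thus $\bar F\le\Psi$ on $\cP$, with equality on expansions.

\subsection{A lossless rounding scheme}\label{sec:round}

Fix $y\in\cP$. The \emph{score} of a level $\omega=(c,t)$ is $s(\omega)=g_c'(\pi(S_\omega))$. This is the rate at which $S_\omega$ gains background edges as nodes join it, and it is nonincreasing in $t$. The scheme, which is used only in the analysis, has three steps.
\begin{enumerate}
\item Order $\Omega$ by decreasing score, breaking ties by color and then by increasing $t$. Let $D$ be the initial segment of measure one, and call its members the \emph{top} levels. The top levels of color $c$ form an interval $[0,\lambda_c)$, and $\sum_c\lambda_c=1$.
\item For a top level $\omega$ whose color is not $c$, let $1-\tau_c(\omega)$ be the measure of the levels that precede $\omega$ and do not have color $c$. Then $\tau_c$ is a measure-preserving bijection from these top levels onto $(\lambda_c,1]$.
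\item Choose $\omega\in D$ uniformly, and let $b$ be its color. Output the $b$-expansion $Y_\omega$ in which a node $v\in V_c$, for $c\ne b$, keeps color $c$ exactly when $y_v^c>\tau_c(\omega)$.
\end{enumerate}

To compare the output with $y$, we attach a new set $S'_\omega$ to every level $\omega=(c,t)$. If $\omega$ is top, $S'_\omega$ is class $c$ of $Y_\omega$. Otherwise $S'_\omega=S_\omega\cap V_c$. For a top level $\omega$ of color $b$, class $c\ne b$ of $Y_\omega$ is then $S'_{(c,\tau_c(\omega))}$. So as $\omega$ ranges over $D$, the classes of $Y_\omega$ run through all the new sets in a measure-preserving way.

Say that $v$ \emph{gains} the level $\omega$ if $v\in S'_\omega\setminus S_\omega$, and \emph{loses} it if $v\in S_\omega\setminus S'_\omega$. These two sets of levels have equal measure, and only top levels are gained. Let $\Gamma_v$ be the integral of the score over the levels gained by $v$, minus its integral over the levels lost.

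\begin{lemma}\label{lem:round}
Every level gained by a node precedes every level lost by it, so $\Gamma_v\ge0$. Moreover,
\[
\int_D\bar F(Y_\omega)\,d\omega-\Psi(y)\ \ge\ M\int_\Omega|\pi(S'_\omega)-\pi(S_\omega)|^r\,d\omega+\sum_vd_v\Gamma_v .
\]
\end{lemma}
\begin{proof}
Let $v\in V_c$. If $y_v^c\le\lambda_c$, then $v\in S'_\omega$ exactly when $\omega\in D$, and $D$ is an initial segment. If $y_v^c>\lambda_c$, then $v$ neither gains nor loses a level of color $c$. Among the levels of other colors, those with $v\in S'_\omega$ form the initial segment of measure $1-y_v^c$. This proves the first claim in both cases.

Since $\bar F=\Psi$ on expansions,
\[
\int_D\bar F(Y_\omega)\,d\omega=\int_\Omega\bigl[h_c(S'_\omega)+Mg_c(\pi(S'_\omega))\bigr]d\omega .
\]
We have $h_c(S'_\omega)\ge h_c(S_\omega)$, because $S'_\omega\cap V_c$ is either $V_c$ or $S_\omega\cap V_c$. By~\eqref{eq:convex},
\[
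Mg_c(\pi(S'_\omega))-Mg_c(\pi(S_\omega))\ge s(\omega)\bigl(d(S'_\omega)-d(S_\omega)\bigr)+M|\pi(S'_\omega)-\pi(S_\omega)|^r .
\]
The first term on the right integrates to $\sum_vd_v\Gamma_v$.
\end{proof}

\begin{theorem}\label{thm:mean}
For every choice of the parameters, the maximum of $\bar F$ over $\cP$ is attained by an expansion. If $M\ge n$, then for a constant $C=C(k,r,\Lambda)$,
\[
\Ex[\OPT-\LP]\le C\sqrt{nM}\qquad\text{and}\qquad\Ex[\LP]\ge(k-1)M-C\sqrt{nM}.
\]
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:round} and $\bar F\le\Psi$. It implies $\OPT-\LP\le2\max_\cP|\tilde F|$, and $\max_\cP|\tilde F|\le\sum_c\max_S|\tilde f_c(S)|$. For an $L$-local family, \eqref{eq:mgf} and Jensen's inequality give $\Ex\max_B|X_B|\le(n+1)/\theta+\theta LM$. Apply this to~\eqref{eq:families} with $R=\emptyset$ and $\theta=\sqrt{n/M}$ to get $\Ex\max_\cP|\tilde F|=O(\sqrt{nM})$.

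For the last bound, there are $M\sum_c\rho_c$ background edges in expectation. They contribute at most $M\max_c\rho_c$ to $\bar F(y)$, since $g_c(x)\le\rho_cx$ and $\int\pi(S_\omega)\,d\omega=1$.
\end{proof}

In terms of the average degree parameter $d=M/n$, the ratio $\Ex[\OPT]/\Ex[\LP]$ is therefore $1+O(d^{-1/2})$ for large $d$, with no exceptional parameters.

\section{Sampled noise}\label{sec:sample}

Uniform convergence cannot prove exact integrality. Its error is of order $\sqrt{nM}$, whereas a fractional solution might beat all colorings by half an edge. In this section we bound the sampling error in proportion to how far the rounding moves $y$, and we show that the rounding gains more than that. This requires one color to be strictly more attractive than the others, which we first show to be the typical situation.

\subsection{Most models have a leading color}

\begin{definition}
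Let $0<\delta\le1$. A model is \emph{$\delta$-regular with leader $a$} if there is an $a$-expansion $Y^\circ$, with class masses $m_1,\dots,m_k$, such that
\begin{itemize}
\item[(R1)] $g_a'(m_a)\ge g_c'(m_c)+\delta$ for all $c\ne a$, and
\item[(R2)] $\bar F(Y)\le\bar F(Y^\circ)-\delta M\max_c|\pi(Y^{-1}(c))-m_c|^{2r}$ for every expansion $Y$, of any color.
\end{itemize}
\end{definition}

Condition (R2) restricts only the $k$ class masses of a nearly optimal expansion. It allows many nodes to be indifferent between two colors.

\begin{lemma}\label{lem:generic}
For every $\varepsilon_0\in(0,1)$ there is $\delta=\delta(k,r,\varepsilon_0)>0$ with the following property. However the other parameters are fixed, the model is $\delta$-regular for all $\rho\in[1,2]^k$ outside a set of volume at most $\varepsilon_0$.
\end{lemma}
\begin{proof}
Let $K=12k/\varepsilon_0$, $x_0=\varepsilon_0/(10r^2k^r)$, and $\delta=\min\{1/(2K),x_0^{r-1}\}$. By Theorem~\ref{thm:mean}, some expansion $Y^\circ$ maximizes $\bar F$.

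\emph{Condition (R2).} For a coloring $Y$, the quantity $\bar F(Y)/M$ is affine in $\rho$, with slope $G_c(\pi(Y^{-1}(c)))\in[0,1]$ in coordinate $c$. Let $W$ be the maximum of these affine functions, defined on all of $\mathbb R^k$. On a line in direction $\mathbf e_c$, the jumps in the slope of $W$ form a measure $\mu$ of total mass at most one. By the Hardy--Littlewood maximal inequality~\cite[Theorem~7.4]{Rudin}, all $\rho_c$ outside a set of length $6/K$ satisfy $\mu((\rho_c-t,\rho_c+t))\le Kt$ for every $t>0$. Excluding the other points, on all lines in all $k$ directions, removes volume at most $\varepsilon_0/2$. At a remaining point,
\[
W(\rho+t\mathbf e_c)\le W(\rho)+tG_c(m_c)+Kt^2/2\qquad(t\in\mathbb R).
\]
If class $c$ of $Y$ has mass $m$, the left side is at least $\bar F(Y)/M+tG_c(m)$. Taking $t=(G_c(m)-G_c(m_c))/K$ and using~\eqref{eq:convex} gives $\bar F(Y^\circ)-\bar F(Y)\ge M|m-m_c|^{2r}/(2K)$.

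\emph{Condition (R1).} Let $Y^\circ$ be a $b$-expansion, and let $x$ be the mass of the nodes on which it differs from $\sigma$. Giving all these nodes a color $c\ne b$ yields a $c$-expansion and decreases none of the $h$ terms in $\Psi$. Optimality and~\eqref{eq:convex} therefore give $0\ge x\bigl(g_c'(m_c)-g_b'(m_b)\bigr)+x^r$. Hence
\begin{equation}\label{eq:lead}
g_b'(m_b)\ge g_c'(m_c)+x^{r-1}\quad\text{for all }c\ne b,\text{ if }x>0 .
\end{equation}
This proves (R1) with $a=b$ when $x\ge x_0$.

For the case $x<x_0$, exclude the $\rho$ for which the two largest of the numbers $\rho_cG_c'(\pi(V_c))$ differ by less than $5r^2x_0$. Let $a$ index the largest. Some class has mass at least $1/k$, so this number is at least $2k^{1-r}$, and $G_a'(\pi(V_a))\ge k^{1-r}$. Given the other coordinates, the excluded $\rho_a$ thus lie in an interval of length $5r^2x_0k^{r-1}$. Summing over $a$, we remove volume at most $\varepsilon_0/2$.

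Each $g_c'(m_c)$ is within $2r^2x_0$ of $g_c'(\pi(V_c))$, so at the remaining points color $a$ leads by at least $r^2x_0\ge\delta$. Finally, $Y^\circ$ is an $a$-expansion: either $x=0$ and $Y^\circ=\sigma$, or~\eqref{eq:lead} forces $b=a$.
\end{proof}

\subsection{Rounding with a margin}

From now on the model is $\delta$-regular with leader $a$. For $y\in\cP$ put
\[
\varphi_v=\sum_{c\notin\{a,\sigma(v)\}}y_v^c,\qquad\varphi=\sum_vd_v\varphi_v .
\]
Our goal is to show that LP optima have $\varphi=0$. This suffices because of the following observation, which is the reason that the two-color problem is easy.

\begin{lemma}\label{lem:two}
If $\varphi=0$, then $y$ is an average of $a$-expansions, and $F(y)$ is the same average of their values.
\end{lemma}
\begin{proof}
Choose $t\in[0,1)$ uniformly. Give $v$ color $a$ if $y_v^a>t$, and color $\sigma(v)$ otherwise. For each color $c$, the events that the various nodes receive $c$ are nested and have probabilities $y_v^c$. So each edge $e$ is satisfied with probability $\min_{v\in e}y_v^{\ell(e)}$.
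\end{proof}

Set $\alpha=\delta/(16r^2)$, $\kappa=\delta\alpha^{2r}$, and $\gamma=\kappa/(6k)$. We write $\avg{\cdot}$ for an average over the randomness of a rounding, with the instance held fixed.

\begin{lemma}\label{lem:margin}
For each $y\in\cP$ there are a random $a$-expansion $Y$, a number $\beta\in[0,1]$, and sets $(T_\omega)_{\omega\in\Omega}$ such that $T_{(c,t)}$, for uniform $t$, is distributed as class $c$ of $Y$. With $\Delta=\varphi+\beta M$, they satisfy:
\begin{itemize}
\item[(i)] $\avg{\Psi(Y)}\ge\Psi(y)+\gamma\Delta$;
\item[(ii)] for $c\ne a$, we have $T_{(c,t)}=S_{(c,t)}\cap V_c$ for all $t$ outside a set of measure $\beta$;
\item[(iii)] $\int_\Omega d(S_\omega\sd T_\omega)\,d\omega\le2k\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Run the scheme of Section~\ref{sec:round}. Call $Y_\omega$ \emph{far} if the mass of some class $c$ differs from $m_c$ by more than $\alpha$, and let $\beta_0$ be the probability of this. We \emph{keep} $\omega$, and set $Y=Y_\omega$, if $\omega$ has color $a$ and $Y_\omega$ is not far. Otherwise we set $Y=Y^\circ$. Let $\beta$ be the probability of the second case, so $1-\lambda_a\le\beta\le\beta_0+1-\lambda_a$. On the kept levels $\omega$, and on the corresponding levels $(c,\tau_c(\omega))$, let $T$ equal $S'$. On all other levels let $T$ be the class of $Y^\circ$ of the same color. This gives the required distribution and (ii).

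\emph{Proof of (i).} Put $\Gamma=\avg{\Psi(Y)}-\Psi(y)$. By Lemma~\ref{lem:round} and (R2),
\begin{equation}\label{eq:gain}
\Gamma\ge\kappa\beta_0M+M\int_\Omega|\pi(S'_\omega)-\pi(S_\omega)|^r\,d\omega+\sum_vd_v\Gamma_v ,
\end{equation}
and all three terms are nonnegative. Call $\omega=(c,t)$ \emph{typical} if $|\pi(S_\omega)-m_c|\le2\alpha$, and let $\zeta$ be the measure of the atypical levels. The classes of far colorings account for levels of measure $k\beta_0$. Every other atypical level has $|\pi(S'_\omega)-\pi(S_\omega)|>\alpha$. Since $\alpha^r\ge\kappa$, we get $\Gamma\ge\kappa M\bigl(\beta_0+\max\{0,\zeta-k\beta_0\}\bigr)$, and so
\begin{equation}\label{eq:small}
\beta_0M\le\Gamma/\kappa,\qquad\zeta M\le k\Gamma/\kappa .
\end{equation}

A typical level of color $c$ has score within $4r^2\alpha=\delta/4$ of $g_c'(m_c)$. By (R1), typical levels of color $a$ outscore all other typical levels by at least $\delta/2$. Hence either every typical level of color $a$ is top, or every top level of another color is atypical. In both cases $1-\lambda_a\le\zeta$.

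Now fix $v$. It lies in $S_\omega$ for levels of measure $\varphi_v$ with color outside $\{a,\sigma(v)\}$. It loses all those that are not top, and they have measure at least $\varphi_v-\zeta$. Match the lost levels to the gained levels by a measure-preserving bijection. By Lemma~\ref{lem:round}, each pair contributes a nonnegative amount to $\Gamma_v$. The pairs whose gained level does not have color $a$ have measure at most $1-\lambda_a\le\zeta$. The pairs containing an atypical level also have measure at most $\zeta$. Therefore $\Gamma_v\ge\frac\delta2(\varphi_v-3\zeta)$, and~\eqref{eq:gain} gives $\varphi\le2\Gamma/\delta+3\zeta M$. With~\eqref{eq:small},
\[
\Delta\le2\Gamma/\delta+\beta_0M+4\zeta M\le(4k+3)\Gamma/\kappa\le\Gamma/\gamma .
\]

\emph{Proof of (iii).} By (ii), the colors other than $a$ contribute at most $\varphi+(k-1)\beta M$. The levels of color $a$ that are not kept contribute at most $\beta M$. Consider a kept level $\omega=(a,t)$, and note that $1-t-\beta\le\tau_c(\omega)\le1-t$ for $c\ne a$. A node $v\in V_c$ is thus in $T_\omega$ if $t\le1-y_v^c-\beta$, and not in $T_\omega$ if $t>1-y_v^c$. It is in $S_\omega$ exactly when $t<1-y_v^c-\varphi_v$. So it lies in $S_\omega\sd T_\omega$ for kept levels of measure at most $\varphi_v+\beta$. A node of $V_a$ is always in $T_\omega$, so for it this measure is at most $\varphi_v$. The total is at most $2\varphi+(k+1)\beta M\le2k\Delta$.
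\end{proof}

\subsection{Integrality of the LP relaxation}

One difficulty remains. Lemma~\ref{lem:conc} controls fluctuations relative to sets fixed in advance, but the optimal coloring depends on the sample. We will trap its class $a$ between two deterministic sets whose masses are close.

\begin{theorem}\label{thm:main}
For every $k,r,\Lambda,\delta$ there is a constant $C$ such that every $\delta$-regular model satisfies
\[
\Ex[\OPT-\LP]\le C\sum_ve^{-d_v/C}.
\]
Moreover, with probability at least $1-C\sum_ve^{-d_v/C}$, the LP is integral and every optimal coloring is an expansion of $\sigma$ by the leader.

In particular, for every $\varepsilon_0>0$ and every choice of $\sigma$, planted edges, $w_e$, $d_v$, and $G_c$, these conclusions hold with $C=C(k,r,\Lambda,\varepsilon_0)$ for all $\rho\in[1,2]^k$ outside a set of volume at most $\varepsilon_0$.
\end{theorem}
\begin{proof}
The last statement follows from the others by Lemma~\ref{lem:generic}. Set
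\[
\eta=\frac{\gamma}{32kr^2},\qquad\xi=\delta(\eta/2)^{2r},
\]
and fix a positive constant $\varepsilon\le\xi/9$. Note that $\varepsilon\le\gamma/(32k)$.

\xhdr{Step 1: two deterministic sets}
For $A\supseteq V_a$, let $Y_A$ be the $a$-expansion whose class $a$ is $A$, and put
\[
\Phi(A)=F(Y_A)=f_a(A)+\sum_{c\ne a}f_c(V_c\setminus A).
\]
This is a sum of indicators of the forms $e\subseteq A$ and $e\cap A=\emptyset$. So $\Phi$ and $\bar\Phi$ are supermodular. Among sets containing $V_a$, let $A^-$ maximize $\bar\Phi(A)-\xi d(A)$ and let $A^+$ maximize $\bar\Phi(A)+\xi d(A)$. Optimality gives
\[
\bar\Phi(A^-\cap A^+)+\bar\Phi(A^-\cup A^+)\le\bar\Phi(A^-)+\bar\Phi(A^+)-2\xi\,d(A^-\setminus A^+),
\]
so supermodularity forces $A^-\subseteq A^+$. Both sets have $\bar\Phi(A^\pm)\ge\bar F(Y^\circ)-\xi M$. By (R2), the class masses of $Y_{A^\pm}$ are within $\eta/2$ of the $m_c$. Hence $U=A^+\setminus A^-$ has mass at most $\eta$.

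Let $N_c(B)$ count the background edges of color $c$ that have one draw in $B$ and another draw in $U$. Then $\bar N_c(B)\le2r^2\eta\,d(B)$, and $\tilde N_c$ is a $2r$-local family. Apply Lemma~\ref{lem:conc} to each $\tilde N_c$, and to the families~\eqref{eq:families} for each color $c$ with reference sets $\emptyset$, $V$, $V_a$, $A^\pm$, and $V_c\setminus A^\pm$. Let $Z$ be the largest of the resulting $O(k)$ variables. Every one of these families then obeys
\begin{equation}\label{eq:Z}
|X_B|\le\varepsilon d(B)+Z\qquad\text{for all }B\subseteq V,
\end{equation}
and both $\Ex Z$ and $\Pr[Z>0]$ are at most $C\sum_ve^{-d_v/C}$. The rest of the proof is deterministic.

For $A\supseteq V_a$ let $A^*=(A\cup A^-)\cap A^+$. Supermodularity, applied to the pairs $(A,A^-)$ and $(A\cup A^-,A^+)$, gives
\[
\Phi(A^*)-\Phi(A)\ge\bigl[\Phi(A^-)-\Phi(A\cap A^-)\bigr]+\bigl[\Phi(A^+)-\Phi(A\cup A^+)\bigr].
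\]
By the choice of $A^\pm$, the brackets have means at least $\xi d(A^-\setminus A)$ and $\xi d(A\setminus A^+)$. The fluctuation of each bracket is a sum of $2k$ terms covered by~\eqref{eq:Z}. Each changed node appears in four of them, since it affects two colors and two kinds of edges. Thus
\begin{equation}\label{eq:clamp}
\Phi(A^*)-\Phi(A)\ge(\xi-4\varepsilon)\,d(A\sd A^*)-4kZ .
\end{equation}

Now let $y\in\cP$ be arbitrary. Take $Y=Y_A$, $\beta$, $T_\omega$, and $\Delta$ from Lemma~\ref{lem:margin}, so that $A$ is random. We compare $F(y)$ with $\avg{F(Y)}=\int f_c(T_\omega)\,d\omega$.

\xhdr{Step 2: background edges}
Fix a level of color $c$, and write $S=S_\omega$, $T=T_\omega$, and $B=S\sd T$. Let $R=A^-$ if $c=a$, and $R=V_c\setminus A^+$ otherwise. In both cases $R\cap U=\emptyset$. Put $J=(T\sd R)\setminus U$.

Delete the nodes of $U\setminus B$ from $S$ and $T$ to obtain $S_0$ and $T_0$. Both sets differ from $R$ only inside $J\cup B$. By~\eqref{eq:Z},
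\[
|\tilde f_c^\bg(S_0)-\tilde f_c^\bg(T_0)|\le2\varepsilon\bigl(d(J)+d(B)\bigr)+2Z .
\]
The differences $f_c^\bg(S)-f_c^\bg(T)$ and $f_c^\bg(S_0)-f_c^\bg(T_0)$ count an edge in the same way unless it meets both $B$ and $U\setminus B$. So their fluctuations differ by at most $N_c(B)+\bar N_c(B)\le(4r^2\eta+\varepsilon)d(B)+Z$. Altogether,
\[
\tilde f_c^\bg(S)-\tilde f_c^\bg(T)\le(4r^2\eta+3\varepsilon)\,d(B)+2\varepsilon\,d(J)+3Z .
\]
If $T$ is class $c$ of $Y_A$, then $J=A\sd A^*$ for $c=a$, and $J=V_c\cap(A\sd A^*)$ for $c\ne a$. Integrating and using Lemma~\ref{lem:margin}(iii),
\begin{equation}\label{eq:bg}
\int_\Omega\bigl[\tilde f_c^\bg(S_\omega)-\tilde f_c^\bg(T_\omega)\bigr]d\omega\le(8kr^2\eta+6k\varepsilon)\Delta+4\varepsilon\avg{d(A\sd A^*)}+3kZ .
\end{equation}

\xhdr{Step 3: planted edges}
We claim that
\begin{equation}\label{eq:pl}
\int_\Omega\bigl[f_c^\pl(S_\omega)-f_c^\pl(T_\omega)\bigr]d\omega\le\int_\Omega\bigl[h_c(S_\omega)-h_c(T_\omega)\bigr]d\omega+2\varepsilon\Delta+7kZ .
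\end{equation}
Write $\varphi=\varphi'+\varphi''$, where $\varphi'$ is the part contributed by $V_a$.

The planted edges inside $V_a$ contribute $\int f_c^\pl(S_\omega\cap V_a)\,d\omega$ to $F(y)$. Bound the mean part by~\eqref{eq:merge}. Bound the fluctuation by~\eqref{eq:Z}, with reference set $V_a$ for color $a$ and $\emptyset$ for the other colors. The contribution is then at most
\[
\int_0^1h_a(S_{(a,t)})\,dt+\tilde f_a^\pl(V_a)+2\varepsilon\varphi'+kZ .
\]
The same edges contribute exactly $h_a(V_a)+\tilde f_a^\pl(V_a)$ to $F(Y)$, and $h_a(T_{(a,t)})=h_a(V_a)$ for all $t$.

Next consider the planted edges outside $V_a$. If $c\ne a$ and $S$ avoids $V_a\cup V_c$, then $f_c^\pl(S)$ and $f_a^\pl(S)$ both have mean $u(S)$. Hence $f_c^\pl(S)\le f_a^\pl(S)+2\varepsilon d(S)+2Z$. Apply this to $S_\omega\setminus(V_a\cup V_c)$ and integrate. At a total cost of $2\varepsilon\varphi''+2kZ$, we may then, within each $V_b$ with $b\ne a$, discard the edges whose color is outside $\{a,b\}$ and credit each edge $e$ of color $a$ with $\sum_{c\ne b}\min_{v\in e}y_v^c$. By~\eqref{eq:merge}, the contribution to $F(y)$ is at most
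\[
\sum_{b\ne a}\int_0^1H_b(S_{(b,t)})\,dt+2\varepsilon\varphi''+2kZ,\qquad\text{where }H_b(S)=f_b^\pl(S\cap V_b)+f_a^\pl(V_b\setminus S).
\]
The contribution to $\avg{F(Y)}$ is exactly $\sum_{b\ne a}\int_0^1H_b(T_{(b,t)})\,dt$. The mean of $H_b$ is $h_b$, and $|\tilde H_b|\le\varepsilon d(V_b)+2Z$. Since $\tilde H_b(S)$ depends only on $S\cap V_b$, Lemma~\ref{lem:margin}(ii) shows that the fluctuations at $S_{(b,t)}$ and $T_{(b,t)}$ cancel outside a set of measure $\beta$. What remains is at most $2\varepsilon\beta M+4kZ$. Adding the two parts proves~\eqref{eq:pl}.

\xhdr{Step 4: conclusion}
Our constants satisfy $8kr^2\eta+6k\varepsilon+2\varepsilon\le\gamma/2$. So~\eqref{eq:bg} and~\eqref{eq:pl} give
\[
F(y)-\avg{F(Y)}\le\Psi(y)-\avg{\Psi(Y)}+\tfrac\gamma2\Delta+4\varepsilon\avg{d(A\sd A^*)}+10kZ .
\]
Combining this with Lemma~\ref{lem:margin}(i), with~\eqref{eq:clamp}, and with $\xi\ge8\varepsilon$, we obtain
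\[
F(y)\le\avg{F(Y_{A^*})}-\tfrac\gamma2\Delta+14kZ\qquad\text{for every }y\in\cP .
\]
Therefore $\OPT-\LP\le14kZ$. If $Z=0$, every maximizer of $F$ has $\Delta=0$ and hence $\varphi=0$, and Lemma~\ref{lem:two} completes the proof.
\end{proof}

If every $d_v$ is at least $2C\ln n$, the LP is integral with probability $1-O(1/n)$. Solving it then gives an optimal coloring and a proof of optimality, without any knowledge of the model.

\subsection{An algorithm based on majority vote and minimum cuts}

Because the optimum is an expansion, we can find it with the two simplest algorithms of~\cite{AVB}. Assume that the expected background degree of each node in each color is known.
\begin{enumerate}
\item Let $\hat\sigma(v)$ be a color $c$ that maximizes the degree of $v$ in color $c$ minus its expected background degree in that color. When all the $g_c$ are equal, this is plain majority vote and needs no side information.
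\item For each color $b$, find the best $b$-expansion of $\hat\sigma$. Return the best of these $k$ colorings.
\end{enumerate}
For the second step, delete every edge of color $c\ne b$ that contains a node with $\hat\sigma(v)\ne c$. Then merge all colors other than $b$ into one, which stands for keeping the color $\hat\sigma(v)$. This is a two-color instance, which is solved by one minimum cut in a graph of linear size~\cite[Section~3]{AVB}.

\begin{theorem}\label{thm:alg}
Suppose that the model is $\delta$-regular and that $w_e\le\bar w<1$ for all $e$. Then the algorithm returns an optimal coloring with probability at least $1-C\sum_ve^{-d_v/C}$, where $C=C(k,r,\Lambda,\delta,\bar w)$.
\end{theorem}
\begin{proof}
In the proof of Theorem~\ref{thm:main}, take also $\varepsilon\le(1-\bar w)\delta/10$, and suppose that $Z=0$. An optimal coloring has the form $Y_A$, and $A^-\subseteq A$ by~\eqref{eq:clamp}. Let $v\in V_c\setminus A$. By convexity and~\eqref{eq:Z}, recoloring $v$ with $a$ satisfies at least
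\[
f_a^\bg(A^-\cup\{v\})-f_a^\bg(A^-)\ge\bigl(g_a'(\pi(A^-))-\varepsilon\bigr)d_v
\]
new edges. In the same way, it breaks at most $\bigl(g_c'(\pi(V_c\setminus A^-))+\varepsilon\bigr)d_v$ background edges. The difference is at least $(\delta-2r^2\eta-2\varepsilon)d_v\ge\delta d_v/2$. Since $Y_A$ is optimal, $v$ must lie in at least $\delta d_v/2$ planted edges.

The expected vote at $v$ for $c$ therefore exceeds that for any other color by at least $(1-\bar w)\delta d_v/2>4\varepsilon d_v$. By~\eqref{eq:Z} with reference set $V$, each vote is within $2\varepsilon d_v$ of its mean. Thus $\hat\sigma(v)=c$, and $Y_A$ is an $a$-expansion of $\hat\sigma$.
\end{proof}

\xhdr{Computational considerations}
With the maximum flow algorithm of~\cite{Chen}, the running time is $k\,(n+\sum_e|e|)^{1+o(1)}$. The vote need not recover $\sigma$, and it cannot do so at nodes with few planted edges. The proof shows that the optimum gives all such nodes the leading color, so these errors are harmless.

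\subsection{Limits of the guarantee}

Two examples show that the degree condition and the exceptional set in Theorem~\ref{thm:main} are both needed. In each of them $k=3$ and $r=2$.

\begin{proposition}
There are models with all $d_v=d\ge1$ such that, for every $\rho$, we have $\Ex[\OPT-\LP]\ge ne^{-36d}/54$. If $d\le(\ln n)/40$, then $\OPT>\LP$ with probability $1-o(1)$.
\end{proposition}
\begin{proof}
Plant $n/3$ disjoint triangles, with $w_e=1/2$. A triangle receives three different colors with probability $1/9$, and it meets no background edge with probability at least $e^{-36d}$. Each such component adds $1/2$ to $\OPT-\LP$. For two different triangles, the joint probability of these events exceeds the product by a factor $e^{O(d/n)}$. Chebyshev's inequality gives the second claim.
\end{proof}

\begin{proposition}
There are models with six nodes, $\rho=(1,1,1)$, and $\min_vd_v\to\infty$ in which $\Pr[\OPT>\LP]$ stays bounded away from zero.
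\end{proposition}
\begin{proof}
Take nodes $z_1,z_2,z_3$ of mass $M^{-1/3}$ each, and nodes $v_1,v_2,v_3$ that share the remaining mass equally. Plant $\lceil M^2\rceil$ copies of $\{v_c\}$ with color $c$ and $w_e=0$. With high probability, this forces $v_c$ to have color $c$ in every integral or fractional optimum.

The numbers of edges $\{z_i,v_c\}$ of color $c$ are independent Poisson variables with a common mean $(\frac23+o(1))M^{2/3}$. With high probability, each color has $(2+o(1))M^{1/3}$ edges $\{z_i,z_j\}$ for each $i<j$, and $(1+o(1))M^{1/3}$ edges $\{z_i\}$ for each $i$. After subtracting a constant and dividing by $M^{1/3}$, the objective on $z_1,z_2,z_3$ converges in distribution to
\[
\sum_{i,c}X_{ic}\,y_i^c+2\sum_{i<j}\sum_c\min\{y_i^c,y_j^c\},
\]
where the $X_{ic}$ are independent nondegenerate Gaussians. Suppose that $X_{ii}=-10$ and all other $X_{ic}$ vanish, which gives the familiar triangle gap for metric labeling~\cite{KT}. Every coloring has value at most $2$, while $y_i^c=1/2$ for $c\ne i$ has value $3$. The gap persists on a neighborhood of this point, and that neighborhood has positive probability.
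\end{proof}

\section{Categorical edge community detection}\label{sec:block}

We now turn to the synthetic hypergraphs of~\cite[Section~5.2]{AVB}, which extend a graph model of Bonchi et al.~\cite{Bonchi}. There are $k\ge3$ clusters $V_1,\dots,V_k$, one for each color. An $r$-set inside $V_c$ is an edge with probability $p$. It receives a uniformly random color with probability $w$, and color $c$ otherwise. Every other $r$-set is an edge with probability $q$ and has a uniformly random color. All choices are independent.

We fix $k$, $r$, $w\in[0,1)$, and $\nu=q/p>0$, and constants in this section may depend on them. The average degree is of order $d=pn^{r-1}$. We take any $\sigma$ with $|V_c|=(1+o(1))n/k$, a condition that a uniformly random assignment meets with high probability. This model is symmetric in the colors and has no leader, so it needs its own argument.

Let $w^*=1-\nu(1+k+\dots+k^{r-2})$. The \emph{winners} are $\sigma$ if $w<w^*$, the $k$ constant colorings if $w>w^*$, and all $k+1$ of these colorings if $w=w^*$.

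\begin{theorem}\label{thm:block}
There is a constant $C$ such that the following hold for large $n$ and $d\ge1$.
\begin{itemize}
\item[(a)] Every optimal coloring differs from some winner on at most $X$ nodes, where $\Ex X\le Cne^{-d/C}$.
\item[(b)] With probability at least $1-Cne^{-d/C}$, the LP is integral and every optimal coloring is a winner.
\item[(c)] Majority vote differs from $\sigma$ on at most $Cne^{-d/C}$ nodes in expectation.
\end{itemize}
\end{theorem}
\begin{proof}
For (c), every color degree of a node $v\in V_c$ is a sum of independent Bernoulli variables with mean $O(d)$. The mean for color $c$ exceeds each of the others by $(1-w)p\binom{|V_c|-1}{r-1}=\Omega(d)$. A Chernoff bound gives the claim.

For (a) and (b), describe $S\subseteq V$ by the vector $x(S)$ with $x_i=|S\cap V_i|/|V_i|$, and write $|x|=\sum_ix_i$. Put $N=p(n/k)^r/r!=\Theta(dn)$ and
\[
Q_c(x)=(1-w)x_c^r+\frac wk\sum_ix_i^r+\frac\nu k\Bigl(|x|^r-\sum_ix_i^r\Bigr),\qquad\err_c(S)=f_c(S)-NQ_c(x(S)).
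\]
Comparing leading terms of binomial coefficients shows that the mean of $\err_c(S)$ changes by $o(d)$, uniformly in $S$, when one node is added. Fix a small constant $\varepsilon$, and apply Lemma~\ref{lem:conc} with $d_v=d$ and $L=1+\nu$. For large $n$,
\begin{equation}\label{eq:err}
|\err_c(S)-\err_c(T)|\le2\varepsilon d\,|S\sd T|+Z\qquad\text{for all $c$, $S$, and }T\in\{\emptyset,V_c,V\},
\end{equation}
where $\Ex Z$ and $\Pr[Z>0]$ are at most $Cne^{-d/C}$.

\xhdr{A linear bound}
The values of $Q_c(x)/|x|$ at $V_c$ and at $V$ are
\[
1-w+\frac wk\qquad\text{and}\qquad\frac{1+\nu(k^{r-1}-1)}k .
\]
The first minus the second equals $(w^*-w)(k-1)/k$. Let $P$ be the larger value. Call a set \emph{tight} for $c$ if it is empty or is class $c$ of a winner, so that $Q_c(x)=P|x|$ on tight sets. We claim that for a constant $c_1>0$, every $S$ has a tight set $T$ with
\begin{equation}\label{eq:price}
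NQ_c(x(S))\le NP\,|x(S)|-c_1d\,|S\sd T| .
\end{equation}

First consider a union of $j\ge1$ clusters. If it includes $V_c$, then
\[
Q_c(x)-P|x|=(1-w)+\frac{wj}k+\frac\nu k(j^r-j)-Pj .
\]
This is strictly convex in $j$ and nonpositive at $j=1$ and $j=k$, so it is negative in between. If the union omits $V_c$, the value is smaller by $1-w>0$. Thus $Q_c(x)<P|x|$ on every union of clusters that is not tight.

For general $x$, let $I_t=\{i:x_i>t\}$, and let $\mu$ be the measure of the $t\in[0,1)$ for which $\bigcup_{i\in I_t}V_i$ is not tight. Then $P|x|-\int_0^1Q_c(\mathbf 1_{I_t})\,dt=\Omega(\mu)$. The integral is obtained from $Q_c(x)$ by replacing each monomial with the minimum of its variables, and all coefficients of $Q_c$ are nonnegative. Let $x_i$ and $x_j$ be the largest and smallest coordinates other than $x_c$, with $i\ne j$. The monomials $x_c^r$ and $x_i^{r-1}x_j$ have positive coefficients, so
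\[
P|x|-Q_c(x)=\Omega(z),\qquad\text{where }z=\mu+x_c(1-x_c)+x_j(1-x_i).
\]
If $z\ge1/7$, then~\eqref{eq:price} is immediate. Otherwise, note that $x_i-x_j\le\mu$, since no tight set contains $V_i$ and omits $V_j$. Hence $x_j(1-x_j)\le z$, and every coordinate of $x$ is within $3z$ of $0$ or $1$. So $I_t$ is constant on $[3z,1-3z)$. The corresponding union $T$ is tight because $\mu<1-6z$, and $|S\sd T|\le3zn$. This proves~\eqref{eq:price}.

\xhdr{Comparison with the winners}
Given $y\in\cP$, choose $T_\omega$ for $S_\omega$ as in~\eqref{eq:price}, and let $\Delta=\int|S_\omega\sd T_\omega|\,d\omega\le kn$. Since $\int|x(S_\omega)|\,d\omega=k$, inequalities~\eqref{eq:err} and~\eqref{eq:price} give
\[
F(y)\le kNP+\int_\Omega\err_c(T_\omega)\,d\omega-(c_1-2\varepsilon)d\Delta+kZ .
\]
Let $\lambda_c$ and $\mu_c$ be the measures of the levels of color $c$ with $T_\omega=V$ and $T_\omega=V_c$, respectively. A node of $V_c$ lies in $S_\omega$ on measure $1$, and in $T_\omega$ on measure $\mu_c+\sum_b\lambda_b$. Therefore $|\mu_c+\sum_b\lambda_b-1|\le\Delta/|V_c|$ for each $c$. Changing these $2k$ numbers by $O(\Delta/n)$, we obtain a random winner $Y$ that is the constant coloring $c$ with probability $\lambda_c$, and is $\sigma$ with probability $\mu_1=\dots=\mu_k$. It satisfies $\|y-\avg Y\|_1=O(\Delta)$.

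Each winner has $F(Y)=kNP+\sum_c\err_c(Y^{-1}(c))$, and $|\err_c|\le2\varepsilon dn+Z$. Hence, for small enough $\varepsilon$,
\[
F(y)\le\avg{F(Y)}-\tfrac12c_1d\Delta+O(Z).
\]
If $y$ is an LP optimum or an optimal coloring, then $F(y)\ge\avg{F(Y)}$, so $\Delta=O(Z/d)$. When $Z=0$, we get $y=\avg Y$ and $F(y)=\avg{F(Y)}$, which proves (b). When $y$ is a coloring, $\|y-\avg Y\|_1=\avg{\|y-Y\|_1}$. So some winner is within distance $O(Z/d)$ of $y$, which proves (a).
\end{proof}

\xhdr{Consequences for the conjecture}
As $n$ and $d$ grow, the accuracy of the optimal coloring tends to $1$ for $w<w^*$ and to $1/k$ for $w>w^*$. The accuracy of majority vote tends to $1$ in both ranges. The transition is therefore not information-theoretic, and raising the density at a fixed ratio $q/p$ does not move it.

The experiment in~\cite{AVB} used $k=15$, $r=3$, $p=0.005$, and $q=0.0001$, for which $w^*=0.68$. The drop was observed between $0.60$ and $0.65$ at $n=1000$. Our theorem is asymptotic and does not account for this finite-size difference. The formula also shows that hypergraphs are more exposed than graphs. For $r=2$ the threshold is $1-q/p$ for every $k$. For $r\ge3$ it decreases with $k$, and with enough colors the optimum collapses even at $w=0$.

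\section{Discussion}

Noise is usually seen as the obstacle to exactness of a relaxation. For categorical edge clustering, random noise of large enough degree is a cause of exactness. It makes one color the best alternative for every node, whatever the planted hypergraph looks like, and what is left is a minimum cut problem. The same effect produces the collapse of Section~\ref{sec:block}. An integral LP solution is thus a certificate of optimality, but it is not evidence that the data contain clusters.

Our constants depend on $k$ and $r$ and are far too large to cover the benchmark datasets numerically. We have also not tested how well those datasets fit the model. The theory does make a prediction that can be checked: the nodes at which an optimal coloring departs from a degree-corrected majority vote should share one color. It remains open to treat a growing number of colors, and backgrounds in which different colors favor different nodes.

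\end{document}
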